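# Beyond Downloading Everything: Optimal Output Retrieval for Private Individual Computation via Shuffling

Claude

*Autonomous unpublished manuscript*

## Abstract

In Private Individual Computation (PIC), users submit noisy reports through a shuffler and each receives a personal output. To keep the shuffle secret, the protocol of Wang et al. has every user download all $n$ outputs. We ask how much a user really needs to download when the server sees who fetches what. For inputs in $[0,1]^d$, single-report error $r^2$, statistical $(\epsilon,\delta)$-privacy and $t$ users colluding with the server, the answer is

$$\tilde\Theta\!\left(\frac1{r^{d}}\Big(\frac1\epsilon+\frac{\min\{\phi,\ \phi^{2/(d+2)}\}}{\epsilon^2}\Big)\right)\text{ outputs},\qquad \phi=\frac{t}{n\,r^{d+2}}.$$

For planar locations and constant $\epsilon$, downloading $\tilde\Theta(\sqrt{n(t+1)})$ outputs is therefore necessary and sufficient to keep the optimal accuracy of PIC up to logarithmic factors. The protocol uses one server, decoy lookups and no anonymous return channel. Its analysis shows that a sparse random bipartite graph hides which vertex a planted matching misses. The lower bounds cover arbitrary randomizers and arbitrary interactive, coded retrieval from the board.

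## 1 Introduction

The shuffle model amplifies privacy by hiding who sent which report. Wang et al. [1] extended it from statistics to tasks such as taxi-hailing, where each user needs an answer of their own. In their PIC protocol a report carries a one-time public key, and the server posts the encrypted answer under that key on a bulletin board. Their Minkowski Response has single-report error $\tilde O((\epsilon^2n)^{-2/(d+2)})$, and they prove that the exponent of $n$ is optimal.

Collecting the answers is expensive. A user who fetches only their own entry tells the server which report was theirs. Each user therefore reads the whole board, and the total traffic is quadratic in $n$. There are three evident alternatives.

- **An anonymous return channel.** PIC was designed to avoid one.
- **Private information retrieval (PIR).** Computational PIR is suggested in [1, Remark 2], at a cost in server work. With a single server and statistical privacy, hiding the index requires a linear download [5].
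- **Small groups.** Running PIC in groups of $s$ users cuts the download to $s$ entries. Error $r^2$ then takes $s\approx r^{-d-2}/\epsilon^2$, so nothing is saved at the best accuracy.

However, PIC has to hide only the user's *input*. The server may learn a short list of candidates for the user's entry, provided that the list is about equally likely for every input. The difficulty is that the lists of different users are coupled, since each entry has exactly one owner. An adversary who knows the other inputs can try to match the other users to their entries and see which entry is left over.

**Our contributions.** We determine the optimal download as a function of $n$, $r$, $\epsilon$ and $t$, up to logarithmic factors (Theorem 6.3). The table omits those factors.

| Strategy | Download for error $r^2$ | At best accuracy, $d=2$, constant $\epsilon$ |
|---|---|---|
| Whole board [1] | $n$ | $n$ |
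| Protocol of [1] in small groups | $r^{-d-2}/\epsilon^2$ | $n$ |
| Optimal, no colluders | $r^{-d}/\epsilon$ | $\sqrt n$ |
| Optimal, $t$ colluders | $r^{-d}\big(1/\epsilon+\min\{\phi,\phi^{2/(d+2)}\}/\epsilon^2\big)$ | $\sqrt{n(t+1)}$ |

In our protocol a user fetches a few random entries from every cell of a grid, and one of them is their own. Without collusion, $\tilde O(1/\epsilon)$ entries per cell suffice, however crowded the cell is. With collusion, the number is computed from the public cell counts.

We match this with two lower bounds. The first correlates a user's session with the sessions of everybody else. The second corrupts a user's neighbors and counts the remaining entries that the user fetched nearby. It also shows that reading the whole board is nearly optimal, at the best accuracy, when a constant fraction of the users may collude.

**Organization.** Section 2 reviews related work, Section 3 gives preliminaries, and Section 4 defines the problem. Section 5 presents the protocol and Section 6 its optimality. Sections 7 and 8 discuss the results and conclude. Full proofs are in the appendices.

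## 2 Related Works

### 2.1 Single-Message Shuffling

Balle et al. [2] introduced the privacy blanket and found the optimal exponent for scalar summation. Multi-dimensional rates appear in [1, 3], and [4] studies the high-privacy regime. These bounds do not charge for returning outputs. We know of no earlier trade-off between accuracy and download in PIC.

### 2.2 Private Retrieval

Patel, Persiano and Yeo [6] show, in the balls-and-bins model, that even differentially private single-server retrieval must touch $\Omega(n/e^\epsilon)$ records. Toledo et al. [7] show that dummy requests alone do not give $\epsilon$-privacy. Both results protect an arbitrary index, which our protocol does not attempt. PIR in the shuffle model [8, 9] assumes that answers travel back anonymously.

Closest to our protocol is fuzzy message detection [10], in which a recipient downloads a random fraction of all messages as cover. Its leakage is studied in [11]. We instead stratify the cover by report value, because uniform cover rarely reaches a sparsely populated cell. Oblivious message retrieval [12] hides the recipient with homomorphic encryption.

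### 2.3 Leaky Shuffles and Borrowed Techniques

Gordon et al. [13] and Zhou and Shi [14] show that amplification survives if exchanging two users' messages changes the adversary's view only slightly. The last step of our privacy proof is this reduction, combined with the blanket of [2]. The new part is to prove the exchange property for decoy lookups. For that we switch along alternating paths, a standard way to compare near-perfect matchings (see, e.g., [15]). Our randomizer is a tree-based location mechanism in the style of [16], with weights chosen for the present purpose.

## 3 Preliminaries

| Notation | Description |
|---|---|
| $n$, $t$ | number of users, and bound on the number of colluders |
| $r^2$ | single-report error |
| $\ell$ | length of one output in bits |
| $s$ | download per user, in units of $\ell$ bits |
| $\Lambda$ | $\ln(n/\delta)$ |
| $\Phi(z)$ | $\min\{z,z^{2/(d+2)}\}$ |

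The dimension $d$ is fixed, and constants may depend on it. The notation $\tilde O,\tilde\Theta$ hides powers of $\Lambda$. Unless stated otherwise,

$$n\ge10,\quad 0\le t\le n/2,\quad 0<\epsilon\le1,\quad 0<\delta\le\epsilon^2/100,\quad \ell\ge2\log_2n,\quad s\ge1 .$$

**Definition 3.1 (Indistinguishability).** We write $P\approx_{\epsilon,\delta}Q$ if $P(\mathcal E)\le e^\epsilon Q(\mathcal E)+\delta$ and $Q(\mathcal E)\le e^\epsilon P(\mathcal E)+\delta$ for every event $\mathcal E$.

This relation is preserved by post-processing and by mixtures with common weights. A chain of four such relations gives parameters $(4\epsilon,4e^{3\epsilon}\delta)$.

We use Bernstein's inequality in the following form. If $Y$ is a sum of independent variables with values in $[0,B]$, then $\operatorname{Var}Y\le B\,\mathbb EY$, and with probability at least $1-2e^{-\lambda}$,

$$|Y-\mathbb EY|\le\sqrt{2\lambda\operatorname{Var}Y}+B\lambda. \tag{1}$$

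## 4 Problem Settings

We consider one group of users with inputs in $[0,1]^d$. All users run the same algorithm with independent coins, and all messages are finite strings. A *PIC protocol with retrieval* has three phases.

1. **Reporting.** Each user sends one message to an ideal shuffler. The server receives the list $L$ of messages in uniformly random order. The message at position $j$ determines a reported location $\hat x_j$.
2. **Computing.** The server attaches a payload $p_j\in\{0,1\}^\ell$ to each position, using an arbitrary randomized function of $L$. We write $\Sigma$ for the server's state: the list, the payloads and its coins.
3. **Retrieving.** Each user runs an interactive session with the server. The server acts as a bulletin board, so its replies depend only on $\Sigma$ and the earlier messages of that session. Each user must output their own payload with probability at least $0.99$.

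The protocol has **error** $r^2$ if, for every input $x$, the reported location satisfies $\mathbb E\|\hat x-x\|_2^2\le r^2$. It has **download** $s$ if the server's replies in a session, encoded prefix-free, total at most $s\ell$ bits.

As in [1], the adversary is semi-honest and static. It controls the server and a coalition of at most $t$ users. Its view consists of $\Sigma$, every session transcript *labelled with its user*, and the inputs, coins and positions of the coalition.

**Definition 4.1.** The protocol is *$(\epsilon,\delta,t)$-private* if, for every payload function and every coalition of at most $t$ users, changing the input of one user outside the coalition yields views that are $\approx_{\epsilon,\delta}$.

## 5 A Concrete Protocol

### 5.1 The Protocol

Fix a depth $k\ge1$ and divide $[0,1]^d$ into $K=2^{dk}$ equal *cells*. A dyadic cube $Q$ of side $2^{a-k}$ has *height* $a(Q)=a$ and contains $2^{da}$ cells. Let $C$ be a sufficiently large constant.

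1. The user draws a height $a$, with probability $\frac34 4^{-a}$ for $0\le a<k$ and $4^{-k}$ for $a=k$. They report a uniformly random cell of the height-$a$ cube containing their input. The reported location is that cell's center. The message also holds a one-time key and a random tag of $\lceil3\log_2n\rceil$ bits.

2. The server computes the payloads. For each cell it stores the entries in a binary trie indexed by tag, with a count at each node.

3. The user downloads the number $n_c$ of reports in each cell $c$. With $n_Q=\sum_{c\subseteq Q}n_c$, they compute
$$\underline h_c=\frac14\max_{Q\supseteq c}\frac{n_Q-t}{2^{(d+2)a(Q)}},\qquad \psi_c=\frac{\min\{n_c,t\}}{\underline h_c},\qquad b_c=\Big\lceil C\Lambda^2\Big(\frac1\epsilon+\frac{\psi_c}{\epsilon^2}\Big)\Big\rceil .$$

4. The user makes $b_c$ *lookups* in every nonempty cell $c$. A lookup walks down the trie. At each node the server sends the counts of the two children and the user names one. At the leaf the server sends the first payload stored there.

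5. A *decoy* lookup chooses each child with probability proportional to its count. All lookups are decoys except one, at a uniformly random place among the lookups in the user's reported cell. That lookup follows the user's own tag.

**Remark 1.** A decoy is distributed exactly as the real lookup of a uniformly random entry of the cell. Retrieval fails only on a tag collision, which has probability at most $n^{-2}$ per user.

**Remark 2.** The colluders could own most entries of a cell, and decoys that land on their entries are useless. The number $\underline h_c$ is a public lower estimate of the honest entries in $c$. It is valid because the intermediate heights in step 1 make honest users spill reports into nearby cells.

### 5.2 Privacy Analysis

The main step concerns one cell with $m$ entries, of which a set $F$ of size $h$ is honest. A *decoy request* is a sequence of $b$ independent uniform elements of $[m]$. A *request for $e$* is a decoy request with one uniformly random place overwritten by $e$.

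Assign $h-1$ users to distinct entries of $F$ uniformly at random, and call the remaining entry $J$ the *hole*. Let $R$ be the requests these users make for their entries. Let $W_1$ be a fresh request for $J$, and let $W_0$ be an independent decoy request.

**Lemma 5.1 (Hiding the hole).** *There is an absolute constant $C_0$ with the following property. Let $C_0\le h\le m\le n$, $\epsilon\in[1/n,1]$, $\delta\in(0,1/100]$ and $\psi=(m-h)/h$. If $b\ge C_0\Lambda^2(1/\epsilon+\psi/\epsilon^2)$, then $(R,W_1)\approx_{\epsilon,\delta}(R,W_0)$.*

Without collusion, two factors of $b^{-1/2}$ combine. The other users' decoys keep the posterior of $J$ within a factor $1\pm\tilde O(b^{-1/2})$ of uniform. The last user's decoys then average that posterior over $b$ entries. The proof is in Appendix A.

**Theorem 5.2 (Differential Privacy).** *If $n2^{-(d+2)k}\ge C\Lambda/\epsilon^2$, the protocol is $(\epsilon,\delta,t)$-private.*

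The blanket hides one user's effect on the counts. Given the counts, Lemma 5.1 hides which of two users reported which of two cells. The proof is in Appendix B.

### 5.3 Error and Download

**Theorem 5.3 (Upper Bounds).** *Let $\phi_k=t2^{(d+2)k}/n$. The protocol has error at most $d(k+1)4^{-k}$. In every execution its download is*
$$O\big(K\Lambda^3(1/\epsilon+\Phi(\phi_k)/\epsilon^2)\big).$$

*Proof.* Height $a$ has probability at most $4^{-a}$ and causes squared error at most $d4^{a-k}$. This gives the error bound.

A lookup costs $\ell+O(\log^2n)=O(\ell\Lambda)$ bits, and the cell counts cost $O(K\ell)$ bits. It remains to show $\sum_c\psi_c=O(K\Phi(\phi_k))$, which is trivial for $t=0$. Taking $Q$ to be the whole domain gives $\underline h_c\ge t/(8\phi_k)$. So $\psi_c\le8\phi_k$, which settles the case $\phi_k\le1$.

Let $\phi_k>1$. A cell with $n_c\ge2t$ has $\psi_c\le4$. The other cells are partitioned by the maximal dyadic cubes $Q$ with $n_Q<2t$. Such a cube, of height $a$, has a parent with at least $2t$ reports. Its cells therefore have $\underline h_c\ge\frac t4\,2^{-(d+2)(a+1)}$, and

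$$\sum_{c\subseteq Q}\psi_c\le\frac{2t}{\min_{c\subseteq Q}\underline h_c}\le2^{d+5}\min\{2^{(d+2)a},\phi_k\}\le2^{d+5}\,2^{da}\phi_k^{2/(d+2)}.$$

The numbers $2^{da}$ sum to at most $K$ over these disjoint cubes. ∎

## 6 Optimal Download

The next two bounds apply to every protocol of Section 4 with error $r^2$, where $r\le10^{-6}$. Let $\phi=t/(nr^{d+2})$.

**Theorem 6.1 (Lower Bound without Collusion).** *Every $(\epsilon,\delta,0)$-private protocol has download $\Omega(r^{-d}/\epsilon)$.*

A short session narrows the user's entry down to $O(s)$ candidates, and knowing the input narrows it further to $O(sr^d)$. We show that revealing the input can move the posterior on the entry by only $4\epsilon$ in expected squared Euclidean norm. The proof is in Appendix C.2.

**Theorem 6.2 (Lower Bound with Collusion).** *If $t\ge10/\epsilon$, every $(\epsilon,\delta,t)$-private protocol has download $\Omega(r^{-d}\Phi(\phi)/\epsilon^2)$.*

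The hard population has most users at one point and the rest spread thinly elsewhere. The adversary corrupts users around a suspected location. Accuracy prevents more distant users from supplying many honest reports there. The proof is in Appendix C.3.

**Theorem 6.3 (Optimal Download).** *There is a constant $C_1$ such that, whenever*
$$C_1\sqrt{\ln n}\,\Big(\frac{\Lambda}{\epsilon^2n}\Big)^{1/(d+2)}\le r\le10^{-6},$$
*the least download of an $(\epsilon,\delta,t)$-private protocol with error $r^2$ is*
$$\tilde\Theta\big(r^{-d}(1/\epsilon+\Phi(\phi)/\epsilon^2)\big).$$

*Proof.* Take the least $k$ with $d(k+1)4^{-k}\le r^2$. Then $2^k=O(\sqrt{\ln n}/r)$, so Theorems 5.2 and 5.3 give the upper bound. For $t\ge10/\epsilon$, Theorems 6.1 and 6.2 give the lower bound. For smaller $t$ we have $\phi\le10\epsilon$, because $nr^{d+2}\ge\epsilon^{-2}$, and Theorem 6.1 suffices. ∎

The smallest error in this range equals that of Minkowski Response up to logarithmic factors. Within the range and without collusion, a download of $s$ entries buys error $\tilde\Theta((\epsilon s)^{-2/d})$. For $t=\Theta(n)$ it buys $\tilde\Theta((\epsilon^2s)^{-2/(d+2)})$, the rate of small groups. At the best accuracy and constant $\epsilon$, the optimal download is

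$$\tilde\Theta\big(n^{d/(d+2)}(t+1)^{2/(d+2)}\big).$$

## 7 Discussions

**Scope of the lower bounds.** They concern statistical privacy, so they do not constrain computational PIR. They also concern delivery that works for arbitrary outputs, such as fresh payment tokens. If a task gives the same output to all reports in a cell, one entry per cell is enough.

**Trust.** The server is assumed to report counts honestly. The sessions leak part of the permutation, so we prove differential privacy directly and do not realize the ideal functionality of [1]. Any later disclosure of identities between matched users is outside the guarantee.

**Constants.** We have not optimized constants or logarithms, and we report no experiments. Deployment at moderate $n$ would need a numerical version of Lemma 5.1.

## 8 Conclusion

Privacy amplification in PIC does not require users to read the whole bulletin board. The necessary download is set by the spatial resolution, the privacy level and the fraction of colluding users. Decoy lookups stratified by cell attain it up to logarithmic factors.

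## Appendix A. Proof of Lemma 5.1

Let $P_u$ be the law of $R$ given $J=u$, and let $\bar P$ be the unconditional law. Put $\lambda=20\Lambda$ and $\eta=\sqrt\epsilon/10$.

**Step (1): Switching.** A *configuration* is a value of $R$ with the real place of each request marked. Given $J=u$, the configuration is uniform among those whose marked entries are exactly $F\setminus\{u\}$. Their number, $(h-1)!\,(bm^{b-1})^{h-1}$, does not depend on $u$.

Fix distinct $u,v\in F$. Let $D=\lceil\log_2h\rceil\le2\Lambda$ and $w=\lfloor(h-2)/D\rfloor$. For large $C_0$ we have $w\ge h/(2D)\ge D^2$. Choose disjoint layers $F_1,\dots,F_D\subseteq F\setminus\{u,v\}$ of size $w$, and put $F_0=\{v\}$ and $F_{D+1}=\{u\}$.

In a configuration with hole $u$, a *path* consists of entries $e_i\in F_i$ for $0\le i\le D+1$ and, for each $i\le D$, an unmarked place containing $e_{i+1}$ in the request of the owner of $e_i$. Let $N$ be the number of paths. For hole $v$, define $N'$ in the same way with the layers reversed.

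Moving the $D+1$ marks to the places of a path leaves $R$ unchanged and moves the hole to $v$. The old marks then form a reversed path. This is a bijection between pairs consisting of a configuration and a path. So for every event $\mathcal E$ determined by $R$,

$$\mathbb E[N\mathbf 1_{\mathcal E}\mid J=u]=\mathbb E[N'\mathbf 1_{\mathcal E}\mid J=v]. \tag{2}$$

**Step (2): The number of paths is concentrated.** Let $\beta=(b-1)w/m$ and $\gamma=\lambda/\beta$. Since $\beta\ge b/(4D(1+\psi))\ge C_0\Lambda/(8\epsilon)$, for large $C_0$ we have $\beta\ge D$ and $\gamma\le10^{-6}\epsilon$.

Condition on the owners and the marked places. The unmarked places then hold independent uniform entries. For $e\in F_i$, let $z_i(e)$ be the number of partial paths from $v$ to $e$, divided by $\beta^i$. Write $S_i=\sum_ez_i(e)$ and $M_i=\max_ez_i(e)$, so that $S_0=M_0=1$.

The step from layer $i$ uses the requests of the owners of $F_i$, which no earlier step has used. Given the earlier steps, each $z_{i+1}(e)$ is a sum of independent terms in $[0,M_i/\beta]$ with mean $S_i/w$. For $i<D$, the same holds for $S_{i+1}$, with mean $S_i$. Apply (1) to these at most $2n$ sums. Except with probability $\delta_0=4ne^{-\lambda}$,

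$$|z_{i+1}(e)-S_i/w|\le\sqrt{2\gamma M_iS_i/w}+\gamma M_i\qquad(i\le D),$$
$$|S_{i+1}-S_i|\le\sqrt{2\gamma M_iS_i}+\gamma M_i\qquad(i<D).$$

As long as $S_i\le2$, these give $M_{i+1}\le4/w+M_i/2$ and $|S_{i+1}-S_i|\le3\sqrt{\gamma M_i}$. Also $\sum_{i<D}\sqrt{2^{-i}+8/w}<7$, because $w\ge D^2$. By induction, for all $i\le D$,

$$M_i\le2^{-i}+8/w,\qquad|S_i-1|\le21\sqrt\gamma .$$

In particular $M_D\le9/w$. The normalized count $\tilde N=wN/\beta^{D+1}=w\,z_{D+1}(u)$ therefore satisfies

$$|\tilde N-1|\le21\sqrt\gamma+6\sqrt\gamma+9\gamma\le\eta .$$

To control the exceptional event we bound a second moment. The variance bound preceding (1), together with $M_i\le S_i$, gives $\mathbb ES_{i+1}^2\le(1+1/\beta)\mathbb ES_i^2$ for $i<D$. Similarly $\mathbb E\tilde N^2\le(1+w/\beta)\mathbb ES_D^2\le3n$. By symmetry, all these bounds also hold for $N'$.

**Step (3): The posterior of the hole is flat.** By (2) and Cauchy–Schwarz,

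$$(1-\eta)(P_u(\mathcal E)-\delta_0)\le(1+\eta)P_v(\mathcal E)+\sqrt{3n\delta_0}.$$

Thus $P_u(\mathcal E)\le(1+3\eta)P_v(\mathcal E)+e^{-8\Lambda}$ for all $u,v$. By averaging, either law may be replaced by $\bar P$.

Let $\rho_u=P_u(R)/\bar P(R)$. Applying the two averaged inequalities to the events $\{\rho_u>1+4\eta\}$ and $\{\rho_u<1-4\eta\}$ shows that each has $\bar P$-probability at most $e^{-8\Lambda}/\eta$. By a union bound, except with probability $\delta/2$,

$$|\rho_u-1|\le\sqrt\epsilon\quad\text{for all }u\in F. \tag{3}$$

**Step (4): The last request.** The law of $R$ is $\bar P$ in both experiments. Fix $R$ satisfying (3). Since $\Pr[J=u\mid R]=\rho_u/h$, the likelihood ratio of $W_1$ to $W_0$ at $(e_1,\dots,e_b)$ is

$$\frac1b\sum_{i=1}^b\xi(e_i),\qquad \xi(e)=\begin{cases}(1+\psi)\rho_e&e\in F,\\0&e\notin F.\end{cases}$$

Under $W_0$ the terms are independent, have mean $1$ and lie in $[0,2(1+\psi)]$. The $\rho_u$ average to $1$, so by (3) each term has variance at most $(1+\psi)(1+\epsilon)-1\le\epsilon+2\psi$. By (1) and the choice of $b$, the ratio is within $\epsilon/4$ of $1$ except with probability $\delta/2$.

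Under $W_1$ one term is overwritten, which moves the ratio by at most $2(1+\psi)/b\le\epsilon/4$. So under either law the ratio lies in $[e^{-\epsilon},e^\epsilon]$ except with probability $\delta/2$. Adding the failure probability of (3) proves the lemma. ∎

## Appendix B. Privacy Proof for Theorem 5.2

Fix the coalition, with its inputs and coins. Number the entries of each cell in list order. Given the reported cells $y=(y_1,\dots,y_n)$, the shuffle matches the users of each cell to its entries uniformly, and independently across cells.

By Remark 1, we may give the adversary the counts, the coalition's entries, and each honest user's request in each cell as a sequence of entries. The real view can be sampled from this. One interleaves the cells at random, draws the honest keys and tags, computes the payloads, and replaces entries by their trie paths.

**Step (1): Honest entries are plentiful.** Fix an honest user $i$ and any value of $y_i$. Let $h_c$ and $h_Q$ count honest reports. Call the counts *good* if $h_c\ge\max\{C_0,\underline h_c\}$ for all cells $c$.

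For any input $x$ and any cell $c$ in a cube $Q$ of height $a$, the randomizer satisfies

$$\Pr[\text{report}=c]\ge\tfrac34\,2^{-(d+2)a}\Pr[\text{report}\subseteq Q]. \tag{4}$$

If $x\in Q$, this follows by drawing height $a$. If $x\notin Q$, a report that lands in $Q$ is uniform in $Q$.

Let $\mu_c$ be the expected number of reports in $c$ from honest users other than $i$. Height $k$ alone gives $\mu_c\ge(n/2-1)2^{-(d+2)k}$. By (1) and a union bound, $h_c\in[\frac23\mu_c,\frac43\mu_c]$ for all $c$, except with probability $\delta/4$. On that event (4) gives $h_c\ge\frac38\,2^{-(d+2)a}h_Q$. Since $h_Q\ge n_Q-t$, the counts are good.

**Step (2): Exchanging two reports.** Suppose $y$ has good counts, and $y'$ is obtained by exchanging the distinct cells $c,c'$ of honest users $i,i'$. The counts, the numbers of lookups and the law of the coalition's entries are unchanged. Condition on the coalition's entries.

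Only cells $c$ and $c'$ are affected. In cell $c$, the requests of the other honest members, of $i$ and of $i'$ have law $(R,W_1,W_0')$ under $y$ and $(R,W_0',W_1)$ under $y'$. Here $W_0'$ is an independent decoy request. All remaining honest requests in this cell are independent decoys.

Goodness gives $(n_c-h_c)/h_c\le\psi_c$. So for large $C$, Lemma 5.1 applies with parameters $(\epsilon/8,\delta/30)$ and relates both laws to $(R,W_0,W_0')$. The same holds in cell $c'$. Chaining the four relations shows that the views under $y$ and $y'$ are $\approx_{\epsilon/2,\delta/4}$.

**Step (3): The blanket.** By taking mixtures, it suffices to compare the experiments $y_i=c$ and $y_i=c'$ for two distinct cells. Let $\mathcal B$ be the set of other honest users who drew height $k$ and reported $c$ or $c'$. Let $Y$ count the reports of $c$ in $\mathcal B\cup\{i\}$. Let $O$ consist of $\mathcal B$, the reports outside $\mathcal B\cup\{i\}$, and $Y$. Note that $O$ determines the counts.

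The first two components of $O$ have the same law in both experiments. Given them, the reports in $\mathcal B$ are independent and uniform on $\{c,c'\}$. So $Y$ is $1+\mathrm{Bin}(|\mathcal B|,\frac12)$ in the first experiment and $\mathrm{Bin}(|\mathcal B|,\frac12)$ in the second. The likelihood ratio of $O$ is therefore $Y/(|\mathcal B|+1-Y)$.

By (1), $|\mathcal B|\ge C\Lambda/(3\epsilon^2)$ except with probability $\delta/4$. Apply (1) again to $Y$, and use Step (1). In the first experiment, with probability at least $1-3\delta/4$, the counts are good, $1\le Y\le|\mathcal B|$, and the ratio is at most $e^{\epsilon/2}$.

Given such an $O$, exchange the report of $i$ with that of a uniformly random user of $\mathcal B$ who reported $c'$. This maps the first conditional law of $y$ to the second. By Step (2), the two conditional views are $\approx_{\epsilon/2,\delta/4}$. Summing over $O$ gives, for every event $\mathcal E$,

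$$\Pr[\mathcal E\mid y_i=c]\le e^{\epsilon}\Pr[\mathcal E\mid y_i=c']+\delta/4+3\delta/4 .$$

The reverse inequality follows by symmetry. ∎

## Appendix C. Proof of the Download Lower Bounds

Throughout, the payloads are independent uniform strings. User 1 has input $X$, position $J$ and transcript $\tau$.

### C.1 Common Tools

Write $d_H(P,Q)=\|\sqrt P-\sqrt Q\|_2$. By Cauchy–Schwarz, every statistic $T$ satisfies

$$|\mathbb E_PT-\mathbb E_QT|\le d_H(P,Q)\Big(\sqrt{\mathbb E_PT^2}+\sqrt{\mathbb E_QT^2}\Big). \tag{5}$$

For $p\ge q\ge0$ we have $\sqrt p-\sqrt q\le(e^{\epsilon/2}-1)\sqrt q+\sqrt{(p-e^\epsilon q)_+}$. Hence, if $P\approx_{\epsilon,\delta'}Q$ with $\delta'\le\epsilon^2/50$, then

$$d_H(P,Q)\le e^{\epsilon/2}-1+\sqrt{2\delta'}\le0.85\,\epsilon. \tag{6}$$

**The grid.** For an integer $q\ge1$ with $qr\le1/36$, let $U$ be the $d$-th Cartesian power of

$$\big\{\tfrac12+9r(2qa+i):\ a,i\in\mathbb Z,\ 0\le i<q,\ 0\le a<\lfloor1/(36qr)\rfloor\big\}.$$

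Fixing $a$ in every coordinate defines a *block* of $q^d$ points. Distinct points are at least $9r$ apart, and distinct blocks are at least $9qr$ apart. There are at least $(72qr)^{-d}$ blocks, and $M:=|U|\ge(72r)^{-d}\ge10^4$.

**Lemma C.1 (Candidates).** *Let the inputs be independent, with $X$ uniform on $U$. There are disjoint sets $A(x)\subseteq[n]$ for $x\in U$, determined by $(\Sigma,\tau)$, such that*

$$|A(x)|\le400s/M,\qquad\|\hat x_j-x\|_2\le4r\ \text{ for }j\in A(x),\qquad\Pr[J\in A(X)]\ge0.87 .$$

*Proof.* Fix $L$ and the server's coins other than the payloads. Consider the law of user 1's input and coins given $J=j$, $\tau$ and the payloads. It is the prior restricted to the values that produce message $L_j$ and the user's side of $\tau$. In particular, it does not depend on the payloads.

Let $\mathrm{dec}_j(\tau)$ be a most likely output under this law, or a fixed string if no value is consistent. If $\mathrm{dec}_J(\tau)\ne p_J$, the user errs with conditional probability at least $1/2$. So the set $S=\{j:\mathrm{dec}_j(\tau)=p_j\}$ contains $J$ with probability at least $0.98$.

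Now fix also user 1's input and coins. At most $2^{s\ell}$ transcripts can occur. For each of them, the probability over the payloads that at least $4s$ of the equalities $\mathrm{dec}_j(\tau)=p_j$ hold is at most $(n2^{-\ell})^{4s}\le2^{-2s\ell}$. Hence $\Pr[|S|>4s]\le2^{-s\ell}\le0.01$. In that event, replace $S$ by $\emptyset$.

Let $A(x)=\{j\in S:\|\hat x_j-x\|_2\le4r\}$, and empty this set if its size exceeds $400s/M$. The sets are disjoint, so at most $M/100$ of them are emptied.

For an independent uniform $X'\in U$, privacy gives $(X,\Sigma,\tau)\approx_{\epsilon,\delta}(X',\Sigma,\tau)$. So $A(X)$ is emptied with probability at most $e/100+\delta<0.0372$. By Markov's inequality, $\Pr[\|\hat x_J-X\|_2>4r]\le1/16$. The four failure probabilities sum to less than $0.13$. ∎

**Independence of positions.** Let $Z_j=(X_j,\tau_j)$ be the input and transcript of the owner of *position* $j$, so that $Z_J=(X,\tau)$. Suppose the inputs are i.i.d. Then the owners' inputs and coins are i.i.d. across positions and independent of the permutation. Each $L_j$ depends on one owner only, and $\tau_j$ depends only on that owner and $\Sigma$. Therefore:

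> (∗) Given $\Sigma$, the pairs $Z_1,\dots,Z_n$ are independent. The position $J$ is uniform and independent of $(\Sigma,Z_1,\dots,Z_n)$.

### C.2 Proof of Theorem 6.1

Take $q=1$, and let all inputs be i.i.d. uniform on $U$. For each $\Sigma$, define a vector $g(x,\tau)\in\mathbb R^n$ by

$$g(x,\tau)_j=\Pr[J=j\mid X=x,\tau,\Sigma]-\Pr[J=j\mid\tau,\Sigma].$$

We first prove that

$$\mathbb E\|g(X,\tau)\|_2^2\le4\epsilon. \tag{7}$$

**Step (1): A Gram matrix.** Let

$$G=\sum_j\mathbb E[g(Z_j)g(Z_j)^\top\mid\Sigma]=n\,\mathbb E[g(Z_J)g(Z_J)^\top\mid\Sigma].$$

Write $G_j$ for its $j$-th column, and put $\kappa=\frac1n\mathbb E\operatorname{tr}G^2$. Using (∗) and $\mathbb E[g(Z_J)\mid\tau,\Sigma]=0$, we get

$$\mathbb E[g(Z_j)\mid\Sigma]=n\,\mathbb E[g(Z_J)\mathbf 1_{J=j}\mid\Sigma]=n\,\mathbb E[g(Z_J)\,g(Z_J)_j\mid\Sigma]=G_j .$$

In particular $\sum_jG_j=0$.

**Step (2): Two close experiments.** Let $V$ consist of $\Sigma$, $\tau$ and the multiset $\{Z_j:j\ne J\}$. It is a function of the server's view and the other users' inputs. So $(X,V)\approx_{\epsilon,\delta}(X',V)$ for an independent uniform $X'\in U$.

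Let $X''$ be a fresh sample from the law of $X$ given $(\Sigma,\tau)$. Then $(X'',\Sigma,\tau)$ has the law of $(X,\Sigma,\tau)$. The pairs $(X'',V)$ and $(X',V)$ arise from $(X'',\Sigma,\tau)$ and $(X',\Sigma,\tau)$ by the same post-processing, so they too are $\approx_{\epsilon,\delta}$. By (6) and the triangle inequality, $(X,V)$ and $(X'',V)$ are within distance $1.7\epsilon$ in $d_H$.

**Step (3): The test.** Define

$$T(x,V)=-\sum_{j\ne J}\langle g(x,\tau),g(Z_j)\rangle .$$

Condition on $(\Sigma,J,Z_J,X'')$, and let $\xi=g(x,\tau)$, where $x$ is $X$ or $X''$. By (∗) the summands are independent, and by Step (1) the conditional mean of $T$ is $\langle\xi,G_J\rangle$.

For fixed $\xi$, the quantity $\xi^\top G\xi$ is the sum over $j$ of the second moments of $\langle\xi,g(Z_j)\rangle$ given $\Sigma$. The terms $j\ne J$ bound the conditional variance of $T$. The term $j=J$ bounds its squared mean, by Jensen's inequality. So the conditional second moment of $T$ is at most $\xi^\top G\xi$.

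For both choices of $x$ we have $\mathbb E[\xi\xi^\top\mid\Sigma]=G/n$, and hence $\mathbb ET^2\le\kappa$. The two means are

$$\mathbb ET(X,V)=\mathbb E\|G_J\|_2^2=\kappa,\qquad\mathbb ET(X'',V)=0,$$

where the second holds because $\mathbb E[g(X'',\tau)\mid V]=0$. Now (5) gives $\kappa\le3.4\,\epsilon\sqrt\kappa$. Since $\mathbb E\|g(X,\tau)\|_2^2=\frac1n\mathbb E\operatorname{tr}G\le\sqrt\kappa$, inequality (7) follows.

**Step (4): Conclusion.** Take the sets $A(x)$ of Lemma C.1, and let $\pi(x)=\Pr[J\in A(x)\mid\tau,\Sigma]$. By disjointness $\mathbb E\pi(X')\le1/M$. By privacy $\mathbb E\pi(X)\le e/M+\delta$. Cauchy–Schwarz and (7) now give

$$0.8\le\Pr[J\in A(X)]-\mathbb E\pi(X)=\mathbb E\sum_{j\in A(X)}g(X,\tau)_j\le\sqrt{4\epsilon\cdot400s/M}.$$

Thus $s\ge M/(2500\epsilon)=\Omega(r^{-d}/\epsilon)$. ∎

### C.3 Proof of Theorem 6.2

Set

$$\phi'=\phi/72^{d+2},\qquad\alpha=\min\{1,\phi'\},\qquad q=\max\{1,\lfloor\phi'^{\,1/(d+2)}\rfloor\},\qquad\omega=(qr)^2 .$$

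Then $qr\le1/72$ and $\alpha q^{d+2}\le\phi'$. Draw the inputs independently. Each is uniform on $U$ with probability $\omega$, and is the origin otherwise.

**Step (1): Most reports near a block come from that block.** Call position $j$ *labelled* if $\hat x_j$ is within $4r$ of a point of $U$, and let $B_j$ be the block of that point. Suppose a labelled position has $X_j\notin B_j$. Its report is then off by at least $5qr$ if $X_j\in U$, and by at least $1/4$ if $X_j$ is the origin. By Markov's inequality,

$$\Pr[J\text{ labelled},\ X\notin B_J]\le\frac{\omega}{25q^2}+16r^2\le\frac{17\omega}{q^2}.$$

For labelled $j$, put $f_j=\Pr[X_j\notin B_j\mid\Sigma]$. Let $\theta=1700/q^2$, and call $j$ *bad* if $f_j>\theta(1-f_j)$. Then

$$\Pr[J\text{ bad},\ X\in B_J]=\mathbb E[(1-f_J)\mathbf 1_{J\text{ bad}}]\le\frac{17\omega}{q^2\theta}=\frac{\omega}{100}.$$

From now on condition on $X\in U$, keeping the functions $f_j$ as defined. Take the sets of Lemma C.1 and delete their bad positions. We then have $\Pr[J\in A(X)]\ge0.86$.

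**Step (2): The coalition.** To test a point $x\in U$, corrupt each user other than user 1 whose input lies in the block of $x$, independently with probability $\alpha$. The expected size of the coalition is at most

$$n\omega\alpha(72qr)^d=72^d\alpha q^{d+2}\,t/\phi\le t/6 .$$

By the Chernoff bound, its size exceeds $t$ with probability at most $(e/6)^t\le2^{-t}\le\epsilon^2/100$.

For fixed $x$, the coalition is chosen before the execution and independently of user 1's input. Consider the pair consisting of $x$ and the view in two experiments: $x=X$, and $x=X'$ with $X'$ independent and uniform on $U$. By privacy the two laws are $\approx_{\epsilon,\epsilon^2/50}$, so (6) applies to them.

**Step (3): The test.** Let $\chi_j$ indicate that the owner of position $j$ is corrupted, which the adversary sees. Put $\beta_j=\alpha(1-f_j)$ and

$$T=\sum_{j\in A(x)}\Big(1-\frac{\chi_j}{\beta_j}\Big).$$

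Condition on $(\Sigma,J,Z_J,x)$. By (∗), the $\chi_j$ with $j\in A(x)\setminus\{J\}$ are independent Bernoulli variables with means $\beta_j$, while $\chi_J=0$. So $T$ has conditional mean $\mathbf 1_{J\in A(x)}$.

No position of $A(x)$ is bad, so each summand has variance at most

$$v=\frac{1+\theta}{\alpha}-1 .$$

If $\phi'\ge1$ then $v=1700/q^2$, and otherwise $v\le1701/\phi'$. In both cases $v=O(1/\Phi(\phi))$. The conditional variance of $T$ is at most $\nu=400sv/M$.

The means of $T$ in the two experiments are $\mu_1=\Pr[J\in A(X)]\ge0.86$ and $\mu_0=\Pr[J\in A(X')]\le1/M\le10^{-4}$. The second moments are at most $\mu_1+\nu$ and $\mu_0+\nu$. By (5) and (6),

$$\mu_1-\mu_0\le0.85\,\epsilon\big(\sqrt{\mu_1}+\sqrt{\mu_0}+2\sqrt\nu\big).$$

Dividing by $\sqrt{\mu_1}+\sqrt{\mu_0}\ge0.9$ gives $0.91\le0.85+2\epsilon\sqrt\nu$. Hence $\nu=\Omega(\epsilon^{-2})$, and

$$s=\frac{M\nu}{400\,v}=\Omega\big(r^{-d}\,\Phi(\phi)/\epsilon^2\big).\qquad∎$$
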